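# The order of smoothing in time-varying network estimation: minimax rates when nodes are smoothed first

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edge probabilities of a time-varying network can be estimated by smoothing first over time and then over nodes. We ask what the best procedure achieves in the reverse order, where each snapshot is processed by an arbitrary map and the outputs are combined linearly. For graphons that are Hölder in time and piecewise Lipschitz in the latent variables, we determine the minimax row-wise risk of such procedures up to constants. With few snapshots, the reverse order is as accurate as any estimator. With more snapshots, its risk stalls at $(\log n)^{2/5}(n\rho)^{-4/5}$, where $n$ is the number of nodes and $\rho$ is the sparsity factor. With still more, it is no better than smoothing over time alone. We also determine how many consecutive snapshots the node stage must see to avoid any loss. Under Frobenius loss, or with low-degree polynomial maps, the reverse order never improves on the better of its two stages by more than a logarithmic factor.

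## 1 Introduction

A network observed at many time points offers two kinds of replication. An edge behaves similarly at nearby times, and similar nodes have similar edges. A multi-stage estimator must decide which to use first. Starting with the nodes is convenient, because any static method can be reused and each snapshot can be processed on arrival.

Lee, Li and Rothman (2026) start with time. They apply local polynomial smoothing to each edge, follow it with neighborhood smoothing, and bound the largest row-wise error. Their Remark 1 argues informally against the reverse order, and their simulations show that one reversed procedure performs worse. This leaves open whether the fault lies in the order or in that particular node smoother. We therefore ask: *what is the smallest risk attainable in the reverse order when the node smoother is completely arbitrary?*

Earlier minimax theory does not restrict the order of operations. For one network, Gao, Lu and Zhou (2015) and Klopp, Tsybakov and Verzelen (2017) found the optimal Frobenius rates. Spectral methods attain the relative rate $(n\rho)^{-2/3}$ for Lipschitz graphons (Xu, 2018), and Luo and Gao (2024) gave low-degree evidence for a computational barrier. Zhang, Levina and Zhu (2017) obtained the row-wise rate $(\log n/n)^{1/2}$ by neighborhood smoothing. Their lower bound allows the Lipschitz pieces to shrink with $n$, whereas the minimal piece length is fixed here. For dynamic graphons, Pensky (2019) studied the Frobenius risk of the whole probability tensor.

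A reversed estimator is also a divide-and-conquer average. Such averages have been analyzed for empirical risk minimization (Zhang, Duchi and Wainwright, 2013), principal components (Garber, Shamir and Srebro, 2017; Fan et al., 2019) and isotonic regression (Banerjee, Durot and Sen, 2019). Those studies concern particular local estimators, whose bias survives the averaging. Derumigny and Schmidt-Hieber (2023) give bias–variance inequalities valid for all estimators, and our lower bound follows their general strategy. To our knowledge, the optimal risk of averaging has not been studied for graphons.

We determine this risk, including its logarithmic factor, for every number $b$ of consecutive snapshots available to the node stage. The case $b=1$ is the reverse order. The lower bound shows that a node smoother whose bias falls below a certain floor must be as variable as the raw data. The matching upper bound uses a new way of selecting neighborhoods. Together they show that the order matters only beyond an explicit number of snapshots.

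Section 2 defines the model and the estimators. Section 3 states the results, and Section 4 discusses their limitations. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Sparse time-varying graphon model

**Definition 1** (Sparse time-varying graphon model). Let $f:[0,1]^3\to[0,1]$ be symmetric in its first two arguments, let $\rho=\rho_n\in(0,1]$, and let $\xi_1,\dots,\xi_n$ be independent $\mathrm{Uniform}[0,1]$ variables. Put
$$P^{(t)}_{ij}=\rho f(\xi_i,\xi_j,t)\quad(i\ne j),\qquad P_{ii}^{(t)}=0 .$$
We observe symmetric adjacency matrices $A^{(t_k)}$ with zero diagonal at $t_k=k/m$, $k=1,\dots,m$. Given the latent variables, the entries $A^{(t_k)}_{ij}\sim\mathrm{Bernoulli}(P^{(t_k)}_{ij})$ are independent over $i<j$ and $k$.

We treat $\rho$ as a known upper bound on the edge probabilities, so we do not normalize $\max f$ to one.

### 2.2 Estimators with a restricted temporal span

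**Definition 2** (Span). An estimator has *span* $b\in\{1,\dots,m\}$ if, for every $t\in[0,1]$,
$$\hat P^{(t)}=\sum_{k=1}^{m-b+1}\Phi_{k,t}\bigl(A^{(t_k)},\dots,A^{(t_{k+b-1})}\bigr)\tag{1}$$
for some maps $\Phi_{k,t}$ with values in $\mathbb R^{n\times n}$. An estimator of span one is called *reversed*. The estimator has *degree* at most $D$ if every entry of every $\Phi_{k,t}$ is a polynomial of degree at most $D$.

The maps may depend on $n,m,\rho$ and the smoothness parameters. Their values need not be bounded or symmetric. Averaging a randomized estimator over its random seed preserves its span and, by convexity, does not increase its risk.

**Example 1.** Apply neighborhood smoothing, spectral thresholding, a block model fit, or a debiased version of any of these to each snapshot. Then apply any linear smoother in time. The result is reversed.

**Example 2.** Average the snapshots in blocks of length $b$, smooth each average over nodes, and smooth again in time. This three-stage procedure has span $b$. Every estimator has span $m$.

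### 2.3 Nonparametric estimation by reversed multi-stage smoothing

Our estimator uses a block length $b_0\le b$, a window length $M$ that is a multiple of $b_0$, a polynomial order $\ell$, and a resolution $d\in(0,1)$. Set
$$\kappa=\lceil nd/10\rceil,\qquad \gamma=d^{-2}\log n,\qquad \sigma^2=(b_0\rho)^{-1}.$$
Cut the time indices into consecutive windows of length $M$, discarding any remainder, and cut each window into blocks of length $b_0$. Steps 1–3 act on each block $B$ separately. For the reversed estimator, a block is a single snapshot.

Fix a node $i$ and split the other nodes deterministically into three parts $I_1,I_2,I_3$ of nearly equal size. We select neighbors of $i$ in $I_1$ by comparing connections to $I_3$, and use them to estimate connections to $I_2$.

Let $X=\sigma^2\sum_{k\in B}A^{(t_k)}$. For a node $a\notin I_3$, a single subscript denotes row $a$ restricted to $I_3$, as in $X_a=(X_{aj})_{j\in I_3}$. For such vectors we write
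$$\langle x,y\rangle=|I_3|^{-1}\sum_{j\in I_3}x_jy_j,\qquad \|x\|^2=\langle x,x\rangle .$$
For $T\subset I_1$, let $X_T$ be the average of $X_a$ over $a\in T$.

**Step 1: Noise level estimation.** For $a\in I_1$ and $k\in B$, let $\pi_k(a)$ minimize
$$\max_{l\in I_1\setminus\{a,a'\}}\bigl|\langle A^{(t_k)}_a-A^{(t_k)}_{a'},A^{(t_k)}_l\rangle\bigr|\tag{2}$$
over $a'\in I_1\setminus\{a\}$. This is the dissimilarity of Zhang, Levina and Zhu (2017). Put
$$\hat\nu_a=\sigma^4\sum_{k\in B}\Bigl\{\langle A_a^{(t_k)},\mathbf 1\rangle-\min\bigl(\rho^2,\langle A_a^{(t_k)},A^{(t_k)}_{\pi_k(a)}\rangle\bigr)\Bigr\}.$$

**Step 2: Neighborhood selection.** Let $\mathcal T$ consist of the $\kappa$-subsets $T\subset I_1$ for which every entry of $X_T$ is at most 2. For $a\in I_2\cup\{i\}$, define the score
$$s(a,T)=\|X_a-X_T\|^2-\kappa^{-2}\sum_{l\in T}\hat\nu_l .$$
Let $\Pi$ be the Pólya urn law of a sequence $(T_a)_{a\in I_2}$ in $\mathcal T$. Its $r$th term is a fresh uniform draw with probability $1/r$, and otherwise copies a uniformly chosen earlier term. This law is exchangeable (Blackwell and MacQueen, 1973). Draw one sequence with probability proportional to
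$$\Pi\bigl((T_a)_{a\in I_2}\bigr)\exp\Bigl\{-\gamma\sum_{a\in I_2}s(a,T_a)\Bigr\}.\tag{3}$$
Let $\mathcal N_i$ minimize $s(i,T)$ over the list $\{T_a:a\in I_2\}$. If $\mathcal T$ is empty, take any $\kappa$-subset of $I_1$.

**Step 3: Node-domain smoothing.** Put
$$\check P^B_{ij}=\frac{\rho}{\kappa}\sum_{a\in\mathcal N_i}X_{aj}\quad(j\in I_2),\qquad \check P^B_{ii}=0 .$$
Repeat Steps 1–3 with the three parts rotated cyclically to complete row $i$, and do this for every $i$.

**Step 4: Temporal smoothing.** For a window $J$, let $\check P^J$ be the average of $\check P^B$ over its blocks. Given $t$, take $\ell+1$ consecutive windows $J_0,\dots,J_\ell$ starting at the one containing $t$, or the last $\ell+1$ windows if too few remain. Define
$$\hat P^{(t)}=\sum_{r=0}^{\ell}w_r(t)\,\check P^{J_r},\tag{4}$$
where the weights satisfy $\sum_r w_r(t)M^{-1}\sum_{k\in J_r}g(t_k)=g(t)$ for every polynomial $g$ of degree at most $\ell$. This estimator has span $b_0$, and hence span $b$.

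**Remark 1.** Minimizing $s(i,T)$ over all of $\mathcal T$ would overfit the noise in row $i$. The draw (3) reduces $\mathcal T$ to at most $n$ candidates without using that row. The list contains a good candidate because $\kappa$ nodes of $I_2$ resemble $i$, and the urn lets them share the cost of finding one.

Exponential weighting of debiased scores is used by Leung and Barron (2006). Withholding the target column during selection appears in Eldridge, Belkin and Wang (2016) and Aalipur and Kilby (2026). Huang, Jiradilok and Mossel (2026) combine a search over subsets with a split of the nodes, in latent distance models with a monotone link.

## 3 Theoretical properties of reversed smoothing

Let $\|\cdot\|_{2,\infty}$ denote the largest Euclidean row norm. We measure errors on the scale of $f$:
$$\mathrm{Err}_{2,\infty}(t)=\frac{\|\hat P^{(t)}-P^{(t)}\|_{2,\infty}^2}{n\rho^2},\qquad \mathrm{Err}_F(t)=\frac{\|\hat P^{(t)}-P^{(t)}\|_F^2}{n^2\rho^2}\le \mathrm{Err}_{2,\infty}(t).$$
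Fix $\beta,L_1,L_2>0$ and $\delta,\eta\in(0,1)$. Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on these five numbers. Throughout, $n$ is sufficiently large.

**Assumption 1** (Hölder smooth graphon). Let $\ell$ be the largest integer strictly below $\beta$. For all $x,y$, the function $f(x,y,\cdot)$ is $\ell$ times differentiable, and its $\ell$th derivative is $(\beta-\ell)$-Hölder with constant $L_1$.

**Assumption 2** (Piecewise Lipschitz graphon). There is a partition of $[0,1]$ into intervals longer than $\delta$ such that $f(\cdot,y,t)$ is $L_2$-Lipschitz on each interval, for all $y$ and $t$.

**Assumption 3** (Sampling regime). $n\rho\ge n^\eta$ and $m\rho\le n^2$.

Assumptions 1 and 2 are the smoothness conditions of Lee, Li and Rothman (2026). Let $\mathcal F$ be the class of graphons satisfying them, and define
$$R_b=\inf_{\hat P\text{ of span }b}\ \sup_{f\in\mathcal F}\ \sup_{t\in[0,1]}\mathrm E\,\mathrm{Err}_{2,\infty}(t).$$
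The answer involves three rates:
$$\tau=(1\vee m\rho)^{-\frac{2\beta}{2\beta+1}},\qquad r_\star=m^{-2\beta}+(nm\rho)^{-\frac{2\beta}{3\beta+1}},\qquad \phi_b=\Bigl(\frac{\sqrt{\log n}}{nb\rho}\Bigr)^{4/5}.$$
Here $\tau$ is the rate of temporal smoothing alone. Under Assumption 3, $n^{-6\beta/(3\beta+1)}\le r_\star\le2\tau$.

**Theorem 1.** Under Assumptions 1–3, uniformly over $1\le b\le m$,
$$R_b\asymp\min\{\tau,\ r_\star+\phi_b\}.$$
The upper bound also holds with the supremum over $t$ inside the expectation.

The floor $\phi_b$ does not depend on $m$. It comes from a group of about $np$ nodes whose rows differ from the others by about $p$. The Lipschitz condition permits such a group, and $b$ snapshots cannot detect it when $(nb\rho)^2p^5\ll\log n$. Lemma 2 shows that an estimator which follows this group without substantial bias has the variance of edgewise temporal smoothing, even on an Erdős–Rényi network.

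**Corollary 1.** Under the same assumptions, the unrestricted minimax risk is $R_m\asymp r_\star$. Put
$$m_1=(n\rho)^{-1}\phi_1^{-\frac{3\beta+1}{2\beta}},\qquad m_2=\rho^{-1}\phi_1^{-\frac{2\beta+1}{2\beta}} .$$
The minimax risk of reversed estimators is
$$R_1\asymp\begin{cases}r_\star,& m\le m_1,\\[2pt] (\log n)^{2/5}(n\rho)^{-4/5},& m_1\le m\le m_2,\\[2pt] (m\rho)^{-\frac{2\beta}{2\beta+1}},& m\ge m_2.\end{cases}$$
If $m\to\infty$, then $R_b\asymp R_m$ if and only if $b\gtrsim\sqrt{\log n}\,/(n\rho\,r_\star^{5/4})$.

In the first regime, reversing the order costs nothing, although the neighborhoods are drawn afresh at every snapshot. In the second, more snapshots do not improve the rate. This plateau is long, since $m_2/m_1=n\sqrt{\phi_1}\ge n^{3/5}$. In the third, no node smoother placed first improves the rate at all.

The following table gives the rates for $\beta=1$ and $\rho\asymp1$, without logarithmic factors.

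| | $m=n^{1/2}$ | $m=n$ | $m=n^{3/2}$ |
|---|---|---|---|
| Temporal smoothing alone | $n^{-1/3}$ | $n^{-2/3}$ | $n^{-1}$ |
| Bound of Lee, Li and Rothman (2026) | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-5/6}$ |
| Best reversed estimator | $n^{-3/4}$ | $n^{-4/5}$ | $n^{-1}$ |
| Best estimator | $n^{-3/4}$ | $n^{-1}$ | $n^{-5/4}$ |

The last row is attained by (4) with a suitable $b_0$. At $m=n$, the optimal window contains about $n^{1/2}$ snapshots. A span of order $n^{1/4}\sqrt{\log n}$ is necessary and sufficient for the optimal rate.

For $m<m_2$, the two stages of a reversed estimator can reinforce each other. The next result gives two settings in which they essentially cannot. Define $R_1^F$ as $R_1$ with $\mathrm{Err}_F$ in place of $\mathrm{Err}_{2,\infty}$.

**Theorem 2.** Under Assumptions 1–3, the following hold.

(i) The Frobenius risk of reversed estimators satisfies
$$\min\Bigl\{\tau,\ m^{-2\beta}+\frac1{n\rho}\Bigr\}\lesssim R_1^F\lesssim\min\Bigl\{\tau,\ m^{-2\beta}+\frac{\log n}{n\rho}\Bigr\}.$$

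(ii) Every reversed estimator of degree at most $n^{1/3}$ satisfies
$$\sup_{f\in\mathcal F}\sup_t\mathrm E\,\mathrm{Err}_{2,\infty}(t)\gtrsim\min\bigl\{\tau,\ m^{-2\beta}+(n\rho)^{-2/3}\bigr\}.$$

In both parts, the second entry of the minimum can be reached by node smoothing followed only by interpolation between snapshots. In (i) this holds up to the logarithm, using least squares. In (ii) it holds for the unrestricted-degree estimator (4) with $M=1$ and $d=(n\rho)^{-1/3}$, by (13) below.

## 4 Discussion

The preference of Lee, Li and Rothman (2026) for smoothing in time first is justified against every node smoother once $m\gg m_1$. For smaller $m$, the order carries no minimax cost.

The estimator (4) takes exponential time as written, and its tuning uses $\beta$ and $\rho$. Theorem 2(ii) suggests that efficient reversed estimators stall at $(n\rho)^{-2/3}$, but it is a statement about polynomials and does not prove computational hardness. Theorem 2(i) leaves a logarithmic gap.

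The lower bounds rely on the linearity in (1). Some such restriction is needed, since one entry of $\Phi_{k,t}$ could encode an entire snapshot for a nonlinear second stage to decode. In particular, the bounds do not cover tuning by cross-validation across snapshots.

## References

Aalipur, B. and Kilby, R. (2026). Leave-one-out neighborhood smoothing for graphons: Berry–Esseen bounds and edge-wise confidence intervals. arXiv:2602.02319.

Banerjee, M., Durot, C. and Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Ann. Statist.* 47.

Berthet, Q. and Rigollet, P. (2013). Optimal detection of sparse principal components in high dimension. *Ann. Statist.* 41.

Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* 1.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.

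Ding, Y., Kunisky, D., Wein, A. S. and Bandeira, A. S. (2024). Subexponential-time algorithms for sparse PCA. *Found. Comput. Math.* 24.

Eldridge, J., Belkin, M. and Wang, Y. (2016). Graphons, mergeons, and so on! *NeurIPS*.

Fan, J., Wang, D., Wang, K. and Zhu, Z. (2019). Distributed estimation of principal eigenspaces. *Ann. Statist.* 47.

Gao, C., Lu, Y. and Zhou, H. H. (2015). Rate-optimal graphon estimation. *Ann. Statist.* 43.

Garber, D., Shamir, O. and Srebro, N. (2017). Communication-efficient algorithms for distributed stochastic principal component analysis. *ICML*.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Huang, H., Jiradilok, P. and Mossel, E. (2026). Denoising distances in metric measure spaces. arXiv:2606.18301.

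Klopp, O., Tsybakov, A. B. and Verzelen, N. (2017). Oracle inequalities for network models and sparse graphon estimation. *Ann. Statist.* 45.

Lee, J., Li, T. and Rothman, A. J. (2026). Nonparametric estimation of time-varying network connections by multi-stage smoothing. arXiv:2605.06862.

Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* 52.

Luo, Y. and Gao, C. (2024). Computational lower bounds for graphon estimation via low-degree polynomials. *Ann. Statist.* 52.

Pensky, M. (2019). Dynamic network models and graphon estimation. *Ann. Statist.* 47.

Xu, J. (2018). Rates of convergence of spectral methods for graphon estimation. *ICML*.

Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. *J. Mach. Learn. Res.* 14.

Zhang, Y., Levina, E. and Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. *Biometrika* 104.

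## A Appendix: Proof

### A.1 Proof of Theorem 1: lower bound

Fix a smooth function $\psi:\mathbb R\to[0,1]$ that vanishes outside $(-1,1)$ and has $\psi(0)=1$. For $\log n/n\le p\le1/2$ and $1/m\le h\le1$, let
$$u(x)=\sin(2\pi x/p)\mathbf 1\{x<p\},\qquad v(x)=\sin(4\pi x)\mathbf 1\{x\ge1/2\},$$
$$f_0\equiv\tfrac12,\qquad f_1(x,y,t)=\tfrac12+\epsilon\,\psi\Bigl(\frac{t-1/2}{h}\Bigr)\{u(x)v(y)+v(x)u(y)\}.$$
There is a constant $c_0>0$ such that $f_1\in\mathcal F$ and $1/4\le f_1\le3/4$ whenever $0<\epsilon\le c_0\min(p,h^\beta)$. We assume this bound on $\epsilon$.

Write $u_i=u(\xi_i)$ and $v_j=v(\xi_j)$, and set
$$\mathcal L=\{i:\xi_i<1/2\},\quad \mathcal R=\mathcal L^c,\quad S=\{i:\xi_i<p\},\quad K=|S|,\quad q=K/|\mathcal L| .$$
Call $(\mathcal L,K)$ *regular* if $|\mathcal L|,|\mathcal R|\ge n/3$ and $np/2\le K\le2np$. By Chebyshev's inequality, this has probability at least $1/2$.

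Given $(\mathcal L,K)$, the set $S$ is a uniform $K$-subset of $\mathcal L$. Given $S$ as well, the variables $u_i$ $(i\in S)$ and $v_j$ $(j\in\mathcal R)$ are independent and symmetric, are bounded by one, and have second moment $1/2$. Define
$$\Theta_\infty=1+\frac{2K}{\log(e/q)},\qquad \Theta_D=Kq+D\quad(1\le D<\infty).$$

The first lemma is a weighted version of the overlap calculations used for sparse principal components (Berthet and Rigollet, 2013; Ding et al., 2024).

**Lemma 1.** Condition on a regular $(\mathcal L,K)$, and let $(u',v')$ be an independent copy of $(u,v)$. Put $U=\sum_{i\in\mathcal L}u_iu_i'$ and $V=\sum_{j\in\mathcal R}v_jv_j'$. If $1\le D\le\infty$, $\lambda\ge0$ and $2e^2n\lambda^2\Theta_D\le1$, then
$$\sum_{r=1}^{D}\frac{\lambda^r}{r!}\,\mathrm E(UV)^{r+1}\le12\,n\lambda Kq .$$

*Proof.* The variables $U$ and $V$ are independent and symmetric, so only $r=2s+1$ contributes. Comparison with Gaussian moments gives
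$$\frac{\mathrm EV^{2s+2}}{(2s+1)!}\le\frac{(2s+1)!!\,n^{s+1}}{(2s+1)!}=\frac{n^{s+1}}{2^ss!}.$$

Let $U_0$ have the law of $U-u_iu_i'$ given $i\in S\cap S'$. Write $\mathrm EU^{2s+2}=\sum_i\mathrm E[u_iu_i'U^{2s+1}]$, average over the sign of $u_iu_i'$, and apply the mean value theorem. Since $\sum_i\Pr(i\in S\cap S')=Kq$,
$$\mathrm EU^{2s+2}\le(2s+1)\,Kq\,\mathrm E(|U_0|+1)^{2s}.$$

The number of summands in $U_0$ is hypergeometric, with $K-1$ draws and success fraction at most $q$. A convex function of a hypergeometric variable has expectation at most that for the corresponding binomial (Hoeffding, 1963, Theorem 4). Hence
$$\mathrm Ee^{xU_0}\le\{1+q(\cosh x-1)\}^K .$$
For $|x|\le1$, this is at most $\exp(Kqx^2)$. With $y=\log(e/q)$, it is also at most $\exp(2Kx^2/y)$ for every $x$. Indeed, if $|x|\ge y/2$, the expression in braces is at most $e^{|x|}\le e^{2x^2/y}$. If $|x|<y/2$, then $q(\cosh x-1)\le x^2e^{1-y/2}/2\le x^2/y$.

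For $1\le s\le D$, take $x=\sqrt{s/\Theta_D}$. Then $x\le s$ and $\mathrm Ee^{\pm xU_0}\le e^s$, so
$$\mathrm E(|U_0|+1)^{2s}\le(2s)!\,x^{-2s}\cdot2e^{2s}\le2(2e^2\Theta_D)^s s! .$$
The final bound also holds for $s=0$. The sum in the lemma is therefore at most
$$2n\lambda Kq\sum_{s\ge0}(2s+1)(e^2n\lambda^2\Theta_D)^s\le12\,n\lambda Kq.\qquad\square$$

**Lemma 2.** Suppose that, for every regular $(\mathcal L,K)$,
$$2e^2n(8b\rho\epsilon^2)^2\,\Theta_D\le1 .\tag{5}$$
Consider an estimator of span $b$ and degree at most $D$, where $D=\infty$ means no restriction. If $\mathrm E_{f_1}\mathrm{Err}_{2,\infty}(1/2)\le10^{-4}\epsilon^2$, then
$$\mathrm E_{f_0}\mathrm{Err}_F(1/2)\gtrsim\frac1{mh\rho}.$$
When $p=1/2$, it suffices to assume $\mathrm E_{f_1}\mathrm{Err}_F(1/2)\le10^{-4}\epsilon^2$.

*Proof.* Some regular $(\mathcal L,K)$ has conditional risk at most $2\cdot10^{-4}\epsilon^2$ under $f_1$. We condition on it throughout. This does not change the law of the data under $f_0$.

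Let $Y_{ij}=\hat P^{(1/2)}_{ij}/\rho-1/2$. For $i\in\mathcal L$ and $j\in\mathcal R$, its target under $f_1$ is $\epsilon u_iv_j$. Define
$$\Gamma=\mathrm E_{f_1}\sum_{i\in\mathcal L,\,j\in\mathcal R}u_iv_jY_{ij}.$$
Replacing $Y_{ij}$ by its target gives $\epsilon K|\mathcal R|/4\ge\epsilon Kn/12$. By Cauchy–Schwarz in each row of $S$, the replacement changes the sum by at most $Kn\,\mathrm{Err}_{2,\infty}^{1/2}$. When $p=1/2$, we have $K\ge n/4$, and the change is also at most $2Kn\,\mathrm{Err}_F^{1/2}$. In both cases,
$$\Gamma\ge\epsilon Kn/24 .\tag{6}$$

We next bound $\Gamma$ from above. For each pair of nodes and each time, let
$$\chi_{ijk}=\frac{A^{(t_k)}_{ij}-\rho/2}{\sqrt{(\rho/2)(1-\rho/2)}} .$$
The products $\chi_H$ over sets $H$ of such indices form an orthonormal basis under $f_0$. Expand $Y_{ij}=\sum_Hy_{ij,H}\chi_H$. Then
$$\sum_{i\in\mathcal L,\,j\in\mathcal R}\sum_Hy_{ij,H}^2\le n^2\,\mathrm E_{f_0}\mathrm{Err}_F(1/2).$$
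By Definition 2, $y_{ij,H}$ vanishes unless $|H|\le D$ and all times in $H$ lie in one of the sets $J=\{lb+1,\dots,lb+2b\}\cap\{1,\dots,m\}$, $l\ge0$. Call such $H$ *admissible*.

Under $f_1$, the mean of $\chi_{ijk}$ given $\xi$ is $\alpha_ku_iv_j$ for $i\in\mathcal L$, $j\in\mathcal R$, and is zero for pairs on the same side. Here $\alpha_k^2\le4\rho\epsilon^2$, and at most $3mh$ of the $\alpha_k$ are nonzero. Each time lies in at most two sets $J$. Thus $\lambda_J=\sum_{k\in J}\alpha_k^2$ satisfies
$$\lambda_J\le8b\rho\epsilon^2,\qquad\sum_J\lambda_J\le24\,mh\rho\epsilon^2 .$$

Let $\mu_H$ be the product of these conditional means over $H$, and put $g_{ij,H}=\mathrm E[u_iv_j\mu_H]$. Then $\Gamma=\sum_{i,j,H}y_{ij,H}\,g_{ij,H}$ and $g_{ij,\emptyset}=0$.

Fix $J$ and $r\ge1$. Enlarge the sum of $g_{ij,H}^2$ over $r$-element sets with times in $J$ to $1/r!$ times the sum over all ordered $r$-tuples, with repetitions allowed. This only adds squares. Writing each square with an independent copy of $(u,v)$ gives the bound
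$$\frac{\lambda_J^r}{r!}\,\mathrm E\bigl[u_iu_i'v_jv_j'(UV)^r\bigr].$$
Sum over $i,j,r$ and $J$, and use Lemma 1 and $nq\le3K$:
$$\sum_{i,j}\ \sum_{H\text{ admissible}}g_{ij,H}^2\le12\,nKq\sum_J\lambda_J\le864\,K^2mh\rho\epsilon^2 .$$
By Cauchy–Schwarz, $\Gamma^2\le864\,K^2n^2\epsilon^2mh\rho\;\mathrm E_{f_0}\mathrm{Err}_F(1/2)$. Comparison with (6) proves the lemma. $\square$

**Lemma 3.** Every estimator has worst-case risk $\gtrsim m^{-2\beta}$ under $\mathrm{Err}_F$, and $\gtrsim r_\star$ under $\mathrm{Err}_{2,\infty}$.

*Proof.* For small $c>0$, the graphon $\frac12+cm^{-\beta}\psi(2mt-1)$ lies in $\mathcal F$. It equals $f_0$ at every $t_k$ and differs from $f_0$ by $cm^{-\beta}$ at $t=1/(2m)$. This proves the first claim.

For the second, let $h=(nm\rho)^{-1/(3\beta+1)}$. We may assume $mh\ge1$, since otherwise $r_\star\le2m^{-2\beta}$. Use $f_1$ with $p=h^\beta$ and $\epsilon=cp$. Assumption 3 places $p$ in the allowed range.

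Fix a regular $(\mathcal L,K)$ and $j\in\mathcal R$, and condition on $(\xi_l)_{l\ne j}$ and $|v_j|$. The sign of $v_j$ is uniform. The two possible laws of the data have Kullback–Leibler divergence
$$\lesssim Kmh\rho\epsilon^2\lesssim c^2nm\rho h^{3\beta+1}=c^2 .$$
For small $c$, their total variation distance is at most $1/2$. With $Y_{ij}$ as in Lemma 2, the conditional mean of $(Y_{ij}-\epsilon u_iv_j)^2$ is then $\gtrsim\epsilon^2u_i^2v_j^2$ for each $i\in S$. Since
$$\mathrm{Err}_{2,\infty}(1/2)\ge\frac1{Kn}\sum_{i\in S}\sum_{j\in\mathcal R}(Y_{ij}-\epsilon u_iv_j)^2,$$
the risk is $\gtrsim\epsilon^2\asymp(nm\rho)^{-2\beta/(3\beta+1)}$. $\square$

*Proof of the lower bound.* By Lemma 3, it remains to show $R_b\gtrsim\min(\tau,\phi_b)$. If $\sqrt{\phi_b}<\log n/n$, then $\phi_b\le r_\star$ and Lemma 3 suffices. Otherwise take
$$h=\tau^{1/(2\beta)},\qquad p=\sqrt{\phi_b},\qquad\epsilon=c\min(p,\sqrt\tau).$$
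Then $mh\ge1$ and $1/(mh\rho)\ge\tau$.

Assumption 3 gives $p\le n^{-\eta/3}$. For regular $(\mathcal L,K)$ we have $q\le6p$, so $\Theta_\infty\lesssim np/\log n$. The left side of (5) is therefore
$$\lesssim c^4(nb\rho)^2p^5/\log n=c^4 .$$
For small $c$, Lemma 2 applies with $D=\infty$. Either the risk at $f_1$ is $\gtrsim\epsilon^2$, or the risk at $f_0$ is $\gtrsim\tau$. $\square$

### A.2 Proof of Theorem 1: upper bound

Write $L=\log n$. A bound holds *with high probability* if its failure probability can be made smaller than any fixed power of $1/n$ by enlarging its constant. Since $m\le n^3$, such bounds hold simultaneously over all nodes, blocks and rotations.

For $0<\omega\le1$, an *$\omega$-sum* is $\omega$ times a sum of independent centered Bernoulli variables whose success probabilities total at most $1/\omega$. Its variance is at most $\omega$, and its fourth moment is at most $4\omega^2$.

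**Lemma 4.** Let $Z_j$ be at most $n$ independent $\omega$-sums. With high probability,
$$\max_j|Z_j|\lesssim\sqrt{\omega L}+\omega L,\qquad\sum_j(Z_j^2-\mathrm EZ_j^2)\le C\omega\sqrt{nL}.$$
Also, for every $x>0$, $\sum_j(Z_j^2-\mathrm EZ_j^2)\ge-\omega\sqrt{8nx}$ with probability at least $1-e^{-x}$.

*Proof.* The first bound is Bernstein's inequality. It shows that truncating each $Z_j^2$ at $C\omega L^2$ has no effect with high probability. Bernstein's inequality for the truncated variables gives a deviation $\lesssim\omega\sqrt{nL}+\omega L^3$, which proves the second bound.

For the third, $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives $\mathrm E\exp\{-\lambda(Z_j^2-\mathrm EZ_j^2)\}\le\exp(2\lambda^2\omega^2)$ for all $\lambda>0$. Apply Chernoff's bound. $\square$

**Lemma 5.** Suppose $(\ell+1)M\le m$, and let $P^J=M^{-1}\sum_{k\in J}P^{(t_k)}$. The weights in (4) exist and are bounded by a constant. Uniformly in $i,j,t$,
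$$\Bigl|\sum_rw_r(t)P_{ij}^{J_r}-P_{ij}^{(t)}\Bigr|\lesssim\rho(M/m)^\beta .$$

*Proof.* Shift and rescale time so that $J_r$ becomes $\{r+k/M:1\le k\le M\}$ and $t\in[0,\ell+2]$. On polynomials of degree at most $\ell$, the map $g\mapsto M^{-1}\sum_kg(\cdot+k/M)$ is triangular in the monomial basis, with unit diagonal and bounded entries. Its inverse is thus bounded uniformly in $M$. Evaluation at $0,\dots,\ell$ is also invertible. This gives the claims about the weights. Subtracting the Taylor polynomial at $t$ and using Assumption 1 gives the last bound. $\square$

We now analyze Steps 1–3 under the conditions
$$L^2/n\le d\le L^{-2},\qquad nb_0\rho\,d^{5/2}\ge\sqrt L .\tag{7}$$
With $\theta=\gamma\sigma^2/n$ and $\omega=\sigma^2/\kappa$, these imply
$$\theta\le\sqrt{dL}\le L^{-1/2},\qquad\sigma^2L/n\le d^2,\qquad\omega\sqrt{dL}\le10d^2,\qquad\omega L\to0 .\tag{8}$$

Cut each interval of Assumption 2 into *cells* of length between $d/2$ and $d$. By Chernoff's bound, with high probability each cell contains the latent positions of between $\kappa$ and $nd$ nodes from each of $I_1,I_2,I_3$. We condition on latent positions with this property.

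Put $\mu_a=\mathrm EX_a$, $Z_a=X_a-\mu_a$ and $\nu_a=\mathrm E\|Z_a\|^2$. Let $\mu_T$ and $Z_T$ be the averages over $T$. For a fixed $\kappa$-subset $T\subset I_1$, the coordinates of $Z_T$ are independent $\omega$-sums, and
$$\mathrm E\|Z_T\|^2=\kappa^{-2}\sum_{l\in T}\nu_l\le\omega .$$

**Lemma 6.** Under (7), $\max_{a\in I_1}|\hat\nu_a-\nu_a|\lesssim\kappa d^2$ with high probability.

*Proof.* Fix $k\in B$ and omit the time index. By Bernstein's inequality, with high probability,
$$|\langle A_a,A_l\rangle-\langle P_a,P_l\rangle|\le\zeta:=C\bigl(\rho\sqrt{L/n}+L/n\bigr)$$
for all distinct $a,l\in I_1$. For $a'$ in the cell of $a$, the criterion (2) is at most $2\zeta+L_2\rho^2d$. The same bound therefore holds at its minimizer $\pi(a)$.

Choose $l\in I_1\setminus\{a,\pi(a)\}$ in the cell of $a$. Then $|\langle P_a-P_{\pi(a)},P_l\rangle|\le4\zeta+L_2\rho^2d$. Replacing $P_l$ by $P_a$ costs at most $L_2\rho^2d$, so
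$$\bigl|\langle A_a,A_{\pi(a)}\rangle-\|P_a\|^2\bigr|\le5\zeta+2L_2\rho^2d .$$
Truncation at $\rho^2$ does not increase this error, and it makes the error at most $\rho^2$. Considering $\rho\ge\sqrt{L/n}$ and $\rho<\sqrt{L/n}$ separately, the truncated error is $\lesssim\rho\sqrt{L/n}+\rho^2d$.

We have $\nu_a=\sigma^4\sum_{k\in B}\{\langle P_a^{(t_k)},\mathbf 1\rangle-\|P_a^{(t_k)}\|^2\}$. Bernstein's inequality and (8) give $|\langle Z_a,\mathbf 1\rangle|\lesssim d$. Hence
$$|\hat\nu_a-\nu_a|\lesssim\sigma^2\bigl(d+\sqrt{L/n}\bigr)\lesssim\sigma^2\sqrt{dL}=\kappa\omega\sqrt{dL}\lesssim\kappa d^2.\qquad\square$$

**Lemma 7.** Let $\bar f=b_0^{-1}\sum_{k\in B}f(\cdot,\cdot,t_k)$. Under (7), with high probability,
$$\frac1n\sum_{j\in I_2}\Bigl\{\frac1\kappa\sum_{a\in\mathcal N_i}\bar f(\xi_a,\xi_j)-\bar f(\xi_i,\xi_j)\Bigr\}^2\lesssim d^2 .$$

*Proof.* Fix $\kappa$-subsets $T^*\subset I_1$ and $G\subset I_2$ of nodes in the cell of $i$. For every $\kappa$-subset $T\subset I_1$, define
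$$\Delta_T=\|Z_T\|^2-\kappa^{-2}\sum_{l\in T}\hat\nu_l,\qquad\Lambda(T)=\|\mu_T-\mu_i\|^2+\max(\Delta_T,0).$$
We will show that $\Lambda(\mathcal N_i)\lesssim d^2$.

*Uniform bounds on the candidates.* There are at most $n^\kappa$ sets $T$, and $\kappa\ge L^2/10$. A bound with failure probability $e^{-2\kappa L}$ thus holds for all $T$ and all $a\in G\cup\{i\}$ with high probability.

The variable $\langle\mu_T-\mu_a,Z_T\rangle$ has variance at most $\omega\|\mu_T-\mu_a\|^2/|I_3|$, and its independent summands are bounded by $\omega/|I_3|$. Since $\omega\kappa L/n\le d^2$, Bernstein's inequality gives
$$2|\langle\mu_T-\mu_a,Z_T\rangle|\le\tfrac12\|\mu_T-\mu_a\|^2+Cd^2 .\tag{9}$$
The lower tail in Lemma 4, with Lemma 6 and (8), gives
$$\Delta_T\ge-C\omega\sqrt{\kappa L/n}-Cd^2\ge-C'd^2 .\tag{10}$$
For the single set $T^*$, the upper bounds in Lemma 4, with Lemma 6 and (8), give $T^*\in\mathcal T$ and $\Lambda(T^*)\lesssim d^2$.

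All these events, and that of Lemma 6, depend only on the edges between $I_1$ and $I_3$. We condition on these edges and assume the events hold.

*Exponential moments of the score.* Subtracting $\|Z_a\|^2$ from $s(a,T)$ changes neither (3) nor $\mathcal N_i$. The resulting score is
$$\tilde s(a,T)=Q(a,T)-2\langle Z_a,X_T-\mu_a\rangle,$$
where
$$Q(a,T)=\|\mu_T-\mu_a\|^2+2\langle\mu_T-\mu_a,Z_T\rangle+\Delta_T .$$
For $a\in G\cup\{i\}$ we have $\|\mu_a-\mu_i\|\le L_2d$. By (9) and (10),
$$\tfrac14\Lambda(T)-Cd^2\le Q(a,T)\le3\Lambda(T)+Cd^2 .\tag{11}$$

Let $T\in\mathcal T$ and $y=X_T-\mu_a$. The entries of $y$ are bounded by 2 in absolute value, and
$$\|y\|^2=Q(a,T)+\kappa^{-2}\sum_{l\in T}\hat\nu_l\le3\Lambda(T)+\omega+Cd^2 .$$
The variable $2\gamma\langle Z_a,y\rangle$ is a linear combination of independent centered Bernoulli variables. Since $|I_3|\ge n/4$, its coefficients are at most $16\theta\le1$ in absolute value. For a centered $\mathrm{Bernoulli}(p)$ variable $W$ and $|x|\le1$, we have $\mathrm Ee^{xW}\le e^{px^2}$. Therefore
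$$\log\mathrm E\,e^{\pm2\gamma\langle Z_a,y\rangle}\le16\gamma\theta\|y\|^2\le\gamma\{\Lambda(T)/8+Cd^2\},$$
where we used $\theta\to0$ and $\theta\omega\le10d^2$. Combining this with (11) and $\gamma d^2=L$ gives, for $a\in G\cup\{i\}$ and $T\in\mathcal T$,
$$\mathrm E\,e^{-\gamma\tilde s(a,T)}\le n^Ce^{-\gamma\Lambda(T)/8},\qquad\mathrm E\,e^{\gamma\tilde s(a,T)}\le n^Ce^{4\gamma\Lambda(T)} .\tag{12}$$

*The list contains a good set.* We apply a prior mass argument in the style of Ghosal, Ghosh and van der Vaart (2000) to the rows in $G$ only. Let $\Pi'$ be the probability measure proportional to
$$\Pi\cdot\exp\Bigl\{-\gamma\sum_{a\in I_2\setminus G}s(a,T_a)\Bigr\}.$$
It is independent of $(Z_a)_{a\in G}$, and (3) is proportional to $\Pi'\cdot\exp\{-\gamma\sum_{a\in G}\tilde s(a,T_a)\}$.

The conditional law of $(T_a)_{a\in G}$ given the other terms is the same under $\Pi'$ and $\Pi$. By exchangeability, we may place $G$ last in the urn. Whatever the earlier terms are, the first term of $G$ equals $T^*$ with probability at least $1/(n|\mathcal T|)$. Each later term then copies it with probability at least $1/n$. Hence
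$$\Pi'(T_a=T^*\text{ for all }a\in G)\ge n^{-2\kappa}.$$

The rows $Z_a$ are independent. By the second bound in (12) and Markov's inequality, with probability at least $1-n^{-\kappa}$,
$$\int e^{-\gamma\sum_{a\in G}\tilde s(a,T_a)}\,\mathrm d\Pi'\ge n^{-2\kappa}e^{-\gamma\sum_{a\in G}\tilde s(a,T^*)}\ge n^{-C'\kappa}.$$
By the first bound in (12), the same integral restricted to $\{\min_{a\in G}\Lambda(T_a)>C_1d^2\}$ has expectation at most $n^{(C-C_1/8)\kappa}$. Take $C_1=8(C+C'+1)$. With probability at least $1-2n^{-\kappa}$, the sampled list then contains a set with $\Lambda(T)\le C_1d^2$.

*Selection from the list.* The list has at most $n$ members and is independent of $Z_i$. By (12), Markov's inequality and a union bound, with high probability every member satisfies
$$\Lambda(T)/8-Cd^2\le\tilde s(i,T)\le4\Lambda(T)+Cd^2 .$$
The minimizer of the score therefore has $\Lambda(\mathcal N_i)\lesssim d^2$.

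Finally, let $g(x)=\kappa^{-1}\sum_{a\in\mathcal N_i}\bar f(\xi_a,x)-\bar f(\xi_i,x)$. It varies by at most $2L_2d$ on each cell. Each cell contains at most ten times as many nodes of $I_2$ as of $I_3$. Thus
$$\sum_{j\in I_2}g(\xi_j)^2\le20\sum_{j\in I_3}g(\xi_j)^2+8L_2^2nd^2\lesssim n\Lambda(\mathcal N_i)+nd^2\lesssim nd^2.\qquad\square$$

*Proof of the upper bound.* Fix a window $J$, a node $i$ and a rotation. On the columns $I_2$, row $i$ of $(\check P^J-P^J)/\rho$ is the sum of two vectors.

The first is the average over blocks of the bias vectors in Lemma 7. By convexity, its squared Euclidean norm is $\lesssim nd^2$.

The second is the average of the centered, rescaled edges between the selected neighborhoods and $I_2$. The selection uses only edges with an endpoint in $I_3$. Given the neighborhoods, the coordinates of this vector are therefore independent $\omega'$-sums, with $\omega'=1/(M\rho\kappa)\le\omega$. By Lemma 4, its squared Euclidean norm is $\lesssim n\omega'$ with high probability.

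Adding the three rotations and applying Lemma 5, we obtain, under (7) and with high probability,
$$\sup_t\mathrm{Err}_{2,\infty}(t)\lesssim\Bigl(\frac Mm\Bigr)^{2\beta}+d^2+\frac1{nM\rho\,d}.\tag{13}$$
The loss is always $\lesssim\rho^{-2}\le n^2$, and $d^2\ge n^{-2}$. Hence (13) also holds in expectation.

Let $\epsilon=(r_\star+\phi_b)^{1/2}$. If $\epsilon$ exceeds a small constant, the zero estimator has risk $\lesssim\epsilon^2$. Otherwise choose
$$M_0=\lceil m\epsilon^{1/\beta}\rceil,\quad b_0=\min(b,M_0),\quad M=b_0\lceil M_0/b_0\rceil,\quad d=\min\{\epsilon,(n\rho)^{-1/3}\}.$$
Since $\epsilon\ge m^{-\beta}$, we have $M\le4m\epsilon^{1/\beta}$, and so $(\ell+1)M\le m$. Since $nm\rho\,\epsilon^{3+1/\beta}\ge1$ and $M_0\ge1$, we also have $nM_0\rho\,d^3\ge1$.

The bounds on $d$ in (7) follow from Assumption 3. If $b_0=M_0$ or $d=(n\rho)^{-1/3}$, then $nb_0\rho\,d^{5/2}\ge d^{-1/2}\ge\sqrt L$. In the remaining case, $b_0=b$ and $d=\epsilon\ge\sqrt{\phi_b}$, which again gives $nb_0\rho\,d^{5/2}\ge\sqrt L$. Thus (7) holds, and (13) is $\lesssim\epsilon^2=r_\star+\phi_b$.

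It remains to attain $\tau$, which we may again assume is below a small constant. In (4), replace $\check P^J$ by the average of the snapshots in $J$, and take $M=\lceil m\tau^{1/(2\beta)}\rceil$. This estimator has span one. Lemma 4 with $\omega=1/(M\rho)\le\tau$, together with Lemma 5, bounds its loss uniformly in $t$ by a constant times $(M/m)^{2\beta}+1/(M\rho)\lesssim\tau$. As before, the bound holds with high probability and in expectation. $\square$

### A.3 Proof of Corollary 1

Assumption 3 gives $\phi_m\le(nm\rho)^{-2/3}\le r_\star$. Since $r_\star\le2\tau$, Theorem 1 yields $R_m\asymp r_\star$.

The inequality $(nm\rho)^{-2\beta/(3\beta+1)}\ge\phi_1$ is equivalent to $m\le m_1$, which gives the first regime. Up to powers of $\log n$, we have $m_1^{-2\beta}=(n\rho)^{-2(\beta+2)/5}$, so $m_1^{-2\beta}\le\phi_1$. For $m\ge m_1$, it follows that $r_\star\le2\phi_1$ and $R_1\asymp\min(\tau,\phi_1)$. The inequality $\tau\ge\phi_1$ is equivalent to $m\le m_2$, which gives the other two regimes.

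For the last claim, Assumption 3 implies
$$\tau\,(nm\rho)^{\frac{2\beta}{3\beta+1}}\ge\min\Bigl\{(n\rho)^{\frac{2\beta}{3\beta+1}},\ n^{\frac{2\beta}{(2\beta+1)(3\beta+1)}}\Bigr\}\to\infty .$$
If $m\to\infty$, then also $\tau m^{2\beta}\to\infty$, so $\tau/r_\star\to\infty$. By Theorem 1, $R_b\asymp r_\star$ is then equivalent to $\phi_b\lesssim r_\star$, which is the stated condition on $b$. $\square$

### A.4 Proof of Theorem 2

In both lower bounds, the term $m^{-2\beta}$ comes from Lemma 3. For the other terms, we apply Lemma 2 with $b=1$ and $h=\tau^{1/(2\beta)}$, so that $1/(mh\rho)\ge\tau$.

For (i), take $p=1/2$, $D=\infty$ and $\epsilon^2=c^2\min\{\tau,1/(n\rho)\}$. Since $\Theta_\infty\le3n$, the left side of (5) is $\lesssim c^4$. The Frobenius version of Lemma 2 gives the lower bound.

For (ii), take $p=(n\rho)^{-1/3}$, $D=\lfloor n^{1/3}\rfloor$ and $\epsilon=c\min(p,\sqrt\tau)$. Then $\Theta_D\le12np^2+D\le13np^2$. The left side of (5) is $\lesssim c^4(n\rho)^2p^6=c^4$, and Lemma 2 gives the claim.

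For the upper bound in (i), the rate $\tau$ follows from Theorem 1. For the other rate, we use Proposition 2.3 of Klopp, Tsybakov and Verzelen (2017). It concerns one network with independent edges and probabilities $P_{ij}\le\rho$. The least squares fit $\check P$ over $k$-class block matrices with entries bounded by $\rho$ satisfies
$$\frac{\mathrm E\|\check P-P\|_F^2}{n^2}\lesssim\frac{\|P-P_*\|_F^2}{n^2}+\rho\Bigl(\frac{\log k}n+\frac{k^2}{n^2}\Bigr),$$
where $P_*$ is the best $k$-class block approximation of $P$ with zero diagonal.

Apply this to each snapshot, conditionally on the latent variables, with $k=\lceil2\sqrt n\rceil$. Grouping the nodes by cells of length between $n^{-1/2}/2$ and $n^{-1/2}$ bounds the approximation term by $C\rho^2/n$. Each snapshot is thus estimated with relative Frobenius risk $\lesssim\log n/(n\rho)$.

If $m\ge\ell+1$, combine these fits by (4) with $M=1$. The result is reversed, and Lemma 5 bounds its risk by a constant times $m^{-2\beta}+\log n/(n\rho)$. If $m\le\ell$, the zero estimator satisfies the same bound. $\square$
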